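\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\MMLP}{\textsc{MMLP}}
\newcommand{\KSys}{\mathrm{KDI4s5}}
\newcommand{\Amod}{\mathcal A}
\newcommand{\Kmod}{\mathcal K}
\newcommand{\Frames}{\mathfrak F}
\newcommand{\eps}{\epsilon}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\fst}{\mathsf{first}}
\newcommand{\lst}{\mathsf{last}}
\newcommand{\Top}{\operatorname{top}}

\title{Hyper-Ackermannian and Undecidable Submodules of $\KSys$}
\author{Claude}
\date{Autonomous unpublished manuscript}

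\begin{document}
\maketitle

\begin{abstract}
This paper studies the logics obtained by selecting only some of the axioms of Nguyen's multimodal belief logic $\KSys$, as the modal modules of Tokuo's logic programming system \MMLP{} allow. The axioms form four indexed families: seriality, inclusion, strong positive introspection, and Euclideanness. When all are selected, propositional theoremhood is in coNP. We classify the problem according to the families from which axioms may be selected. If inclusion or strong positive introspection is excluded, it is decidable in doubly exponential time. If only Euclideanness is excluded, every selection has the finite model property and the problem is decidable. It is nevertheless not multiply recursive when the selection is part of the input, and not primitive recursive for a suitable fixed selection. If no family is excluded, a fixed selection over $64$ indices is undecidable. The finite model property comes from a criterion on residual languages that extends beyond regular grammar logics. We also show that, in the presence of inclusions, either family $\Box_iA\to\Box_j\Box_iA$ or $\Box_iA\to\Box_i\Box_jA$ yields only decidable logics, whereas the two together can yield an undecidable one.
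\end{abstract}

\section{Introduction}

\subsection{Motivation}

Tokuo's system \MMLP{} takes its modal logic as a parameter~\cite{tokuo}. The user supplies a \emph{module}, which is a finite set of indexed axiom schemes, and obtains a complete answer procedure for arbitrary programs and queries. The principal example in that paper is the following module over the indices $1,\ldots,m$:
\[
\Kmod_m=\{\mathrm D_i\}_i\cup\{\mathrm I(i,j)\}_{i>j}\cup\{4(i,j,i)\}_{i,j}\cup\{5(i,i,i)\}_i .
\]
It axiomatizes Nguyen's logic $\KSys$ of degrees of belief~\cite{nguyen}. We call its four families $\mathrm D$, $\mathrm I$, $4_s$, and $5$. Their members are, respectively,
\[
\Box_iA\to\Diamond_iA,\qquad \Box_iA\to\Box_jA,\qquad
\Box_iA\to\Box_j\Box_iA,\qquad \Diamond_iA\to\Box_i\Diamond_iA .
\]

The full module has a very simple semantics. In a rooted frame, $R_i=W\times W_i$ for nonempty sets $W_1\subseteq\cdots\subseteq W_m$~\cite[Section~7]{tokuo}. A propositional countermodel can therefore be cut down to its root, one world of $W_1$, and one witness for each modal subformula. Hence propositional theoremhood is in coNP.

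In \MMLP{}, each of these schemes can be omitted separately. A user may want two degrees of belief to be incomparable, or may want introspection only between certain degrees. This raises a question that does not occur for the fixed logic: \emph{how hard does propositional query answering become when an arbitrary subset of $\Kmod_m$ is selected?} We call such a subset a \emph{submodule}.

\subsection{Separation of certificate search from proof search}

Execution in \MMLP{} propagates a modal formula along a walk whose label is derivable in a grammar determined by the module. On a given nested tree, the existence of such a certificate is decided by computing a finite Horn closure~\cite[Section~3]{tokuo}. This takes polynomial time for every module. The lower bounds below concern a different task, the search for a complete derivation. For a propositional program $P$ and query $G$, that search succeeds exactly when $\bigwedge P\to G$ is a theorem. We therefore state the results in terms of theoremhood.

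\subsection{Main results}

We use Schmitz's fast-growing complexity classes $\mathbf F_\alpha$~\cite{schmitz}. An $\mathbf F_\omega$-hard problem is not primitive recursive. An $\mathbf F_{\omega^\omega}$-hard problem, also called hyper-Ackermann-hard, is not multiply recursive.

\begin{theorem}[Classification]\label{thm:main}
Consider propositional theoremhood for submodules $\Amod\subseteq\Kmod_m$. Unless the module is said to be fixed, $m$ and $\Amod$ belong to the input.
\begin{enumerate}
\item For submodules without $4_s$, and for submodules without $\mathrm I$, the problem is decidable in doubly exponential time.
\item Every submodule without $5$ has the finite model property, and the problem is decidable for these submodules.
\item For submodules consisting only of $\mathrm I$ and $4_s$ schemes, the problem is $\mathbf F_{\omega^\omega}$-hard. For each $k\ge1$, it is $\mathbf F_{\omega^k}$-hard for some fixed submodule of this kind.
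\item For a fixed submodule of $\Kmod_{64}$ consisting of $\mathrm I$, $4_s$, and $5$ schemes, the problem is $\Sigma^0_1$-complete.
\end{enumerate}
\end{theorem}

The theorem covers all sixteen choices of permitted families. The problem is elementary exactly when $\mathrm I$ and $4_s$ are not both permitted. It is decidable exactly when $\mathrm I$, $4_s$, and $5$ are not all permitted. The case without $4_s$ follows by a known method and is included for completeness. We do not claim matching upper and lower bounds in the decidable cases.

Two further results go beyond $\Kmod_m$. The first is a sufficient condition for the finite model property of a module built from $\mathrm D$, $\mathrm T$, $\mathrm I$, and $4$ schemes. It requires the unions of residuals of the grammar languages to be well-quasi-ordered (Theorem~\ref{thm:criterion}). The second concerns the mirror images $4(i,i,j)$ of the $4_s$ schemes. Together with inclusions they also give decidable logics, but the two orientations can be combined into an undecidable logic (Corollaries~\ref{cor:onesided} and~\ref{cor:twosided}).

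\subsection{Decidability context}

Grammar logics were introduced by Fari\~nas del Cerro and Penttonen~\cite{farinas}. Baldoni, Giordano, and Martelli prove undecidability for context-free grammars~\cite{baldoni}, and Michaliszyn gives undecidable bimodal logics with universal Horn frame conditions~\cite{michaliszyn}. Those results are free to choose their axioms, whereas ours must all be axioms of $\KSys$. On the positive side, Demri obtains an exponential time bound for regular grammar logics~\cite{demri}, and Demri and de Nivelle extend it to converse~\cite{denivelle}. L\"oding, Lutz, and Serre obtain a doubly exponential bound for dynamic logic with visibly pushdown programs~\cite{loding}. Section~\ref{sec:elementary} likewise follows the branches of a tree model with one stack. The hard logics of Theorem~\ref{thm:main}(3) have no primitive recursive reduction to any of these decidable formalisms.

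In description logic, $4(i,j,i)$ and $4(i,i,j)$ correspond to role inclusions $S\circ R\sqsubseteq R$ and $R\circ S\sqsubseteq R$. Horrocks and Sattler show that these make $\mathcal{SHIQ}$ undecidable, and they restore decidability by an acyclicity condition~\cite{horrocks}. Our results show that undecidability already occurs in $\mathcal{ALC}$ with role hierarchies, and that acyclicity can be dropped there when only one orientation is used.

The combination of well-quasi-orders with lower bounds from lossy channel systems was used by Gabelaia, Kurucz, Wolter, and Zakharyaschev for products with expanding domains~\cite{gabelaia}. Our lower bound starts from the results of Chambart and Schnoebelen~\cite{chambart} and Karandikar and Schmitz~\cite{karandikar}. The productions $i\to ji$ of the $4_s$ schemes are the insertion rules of leftist grammars. Motwani, Panigrahy, Saraswat, and Venkatasubramanian decide membership for those grammars using the subword order~\cite{motwani}, and Jurdzi\'nski shows that it is not primitive recursive~\cite{jurdzinski}. Leftist grammars also have deletion rules. The grammars here are context-free, so their own membership problem is easy.

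\subsection{Paper structure}

Section~\ref{sec:framework} recalls modules and their grammars. Section~\ref{sec:elementary} proves clause 1 of Theorem~\ref{thm:main}. Section~\ref{sec:residuals} develops the residual criterion and proves clause 2. Sections~\ref{sec:subword} and~\ref{sec:equality} give the reductions for clauses 3 and 4.

\section{Modal framework}\label{sec:framework}

\subsection{Modules and frames}

All formulas are propositional and have modal indices in $I=\{1,\ldots,m\}$. Relations are composed from left to right. We use the following schemes:
\[
\begin{array}{llll}
\text{name}&\text{scheme}&\text{frame condition}&\text{production}\\[2pt]
\mathrm D_i&\Box_iA\to\Diamond_iA&R_i\text{ is serial}&\\
\mathrm T_i&\Box_iA\to A&R_i\text{ is reflexive}&i\to\eps\\
\mathrm I(i,j)&\Box_iA\to\Box_jA&R_j\subseteq R_i&i\to j\\
4(i,j,k)&\Box_iA\to\Box_j\Box_kA&R_j\circ R_k\subseteq R_i&i\to jk\\
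5(i,i,i)&\Diamond_iA\to\Box_i\Diamond_iA&R_i^{-1}\circ R_i\subseteq R_i&
\end{array}
\]
For a module $\Amod$, let $\Frames(\Amod)$ be the class of frames satisfying its conditions. The theorems of the Hilbert system $H_\Amod$ are exactly the formulas valid on $\Frames(\Amod)$~\cite[Section~3 and Appendix~B]{tokuo}.

\begin{definition}[Satisfiable pair]
A pair $(\Theta,F)$ of formulas is \emph{satisfiable} for $\Amod$ when some model over $\Frames(\Amod)$ makes $\Theta$ true everywhere and $F$ true somewhere.
\end{definition}

The upper bounds are proved for pairs, so they also cover global consequence. The lower bounds are proved for theoremhood alone.

Given a pair, write its formulas with $\neg$, $\land$, and boxes, and let $\Phi$ be the set of their subformulas. A \emph{type} is a subset of $\Phi$ that contains $\Theta$ and respects the truth tables of $\neg$ and $\land$. We use the following standard fact, proved by induction on formulas. Suppose that the worlds of a frame carry types $\tau(w)$ and that, for each $\Box_iB\in\Phi$,
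\begin{equation}\label{eq:truth}
\Box_iB\in\tau(w)\quad\Longleftrightarrow\quad B\in\tau(w')\text{ for all }w'\text{ with }wR_iw'.
\end{equation}
Under the valuation read from the types, $\tau(w)$ is then the set of members of $\Phi$ true at $w$.

\subsection{Forward modules}

A module is \emph{forward} when it contains only $\mathrm D$, $\mathrm T$, $\mathrm I$, and $4$ schemes. Its productions define a derivation relation $\Rightarrow^*$ on $I^*$ and languages $L_i=\{v:i\Rightarrow^*v\}$. For a word $v$, let $R_v$ be the composite of the relations named by its letters, and let $\Box_v$ be the corresponding sequence of boxes.

\begin{lemma}[Grammar closure]\label{lem:closure}
Let $\Amod$ be forward. In every frame of $\Frames(\Amod)$, $R_v\subseteq R_i$ for all $v\in L_i$. Conversely, for arbitrary relations $(E_i)_{i\in I}$, the relations $R_i=\bigcup_{v\in L_i}E_v$ contain $E_i$ and satisfy all conditions of $\Amod$ other than seriality.
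\end{lemma}

\begin{proof}
The first assertion follows by induction on the derivation of $v$. For the second, $i\in L_i$, and a production $i\to j_1\cdots j_n$ gives $L_{j_1}\cdots L_{j_n}\subseteq L_i$.
\end{proof}

\section{Elementary submodules}\label{sec:elementary}

\subsection{Submodules without introspection}

Without $4_s$, the logic is a regular grammar logic with converse~\cite{denivelle}.

\begin{proposition}[Regular case]\label{prop:regular}
Satisfiability of pairs for submodules without $4_s$ is decidable in doubly exponential time, and in exponential time for each fixed such submodule.
\end{proposition}

\begin{proof}
Define programs of propositional dynamic logic with converse by recursion on $i$. Let $\mu_i$ be the union of the atomic program $i$ and all $\rho_j$ with $\mathrm I(i,j)\in\Amod$. Put
$\rho_i=\mu_i\cup\mu_i^{-1}(\mu_i\cup\mu_i^{-1})^*\mu_i$
if $5(i,i,i)\in\Amod$, and $\rho_i=\mu_i$ otherwise. The longer expression denotes the Euclidean closure of $\mu_i$. Hence the $\rho_i$ satisfy the selected $\mathrm I$ and $5$ conditions in any structure, and $\rho_i$ denotes $R_i$ in a frame of $\Frames(\Amod)$.

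Replace $\Box_i$ by $[\rho_i]$ in $\Theta$ and $F$. Require $F$ at one world, and require $\Theta$ and the formulas $\langle\rho_i\rangle\top$ for $\mathrm D_i\in\Amod$ throughout its connected component. The resulting formula is satisfiable exactly when the pair is. Its size exceeds that of the pair by a factor $2^{O(m)}$. Dynamic logic with converse is decidable in exponential time~\cite{vardi}.
\end{proof}

\subsection{Tree closure without inclusions}

For the rest of this section, $\Amod$ is a submodule without $\mathrm I$. We say that $k$ \emph{absorbs} $j$ when $4(k,j,k)\in\Amod$, and that $i$ is \emph{Euclidean} when $5(i,i,i)\in\Amod$.

Consider a rooted tree in which each nonroot node $v$ has a parent $v^-$ and a label $\ell(v)\in I$. The root has no label and is never regarded as absorbed. Close the edges $v^-R_{\ell(v)}v$ under the selected $4_s$ and $5$ conditions. In each of these conditions the conclusion has the same index and target as one premise. Thus all edges entering $v$ have index $\ell(v)$. Their sets of sources $S(v)$ form the least family with the following properties.
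\begin{enumerate}
\item[(C1)] $v^-\in S(v)$.
\item[(C2)] If $u\in S(v)$ and $\ell(v)$ absorbs $\ell(u)$, then $S(u)\subseteq S(v)$.
\item[(C3)] If $\ell(u)=\ell(v)$ is Euclidean and $S(u)\cap S(v)\ne\varnothing$, then $u\in S(v)$.
\end{enumerate}

\begin{definition}[Tableau]
A \emph{tableau} for $(\Theta,F)$ is such a tree, with at most $|\Phi|+m$ children per node and a type $\tau(x)$ at each node. The root type contains $F$, and two conditions hold.
\begin{enumerate}
\item[(W)] For each $\Box_iB\in\Phi\setminus\tau(x)$, the node $x$ has a child labeled $i$ whose type omits $B$. For each $\mathrm D_i\in\Amod$, it has a child labeled $i$.
\item[(U)] If $x\in S(v)$ and $\Box_{\ell(v)}B\in\tau(x)$, then $B\in\tau(v)$.
\end{enumerate}
\end{definition}

A pair is satisfiable exactly when it has a tableau. The closure of a tableau satisfies~\eqref{eq:truth}. Conversely, unravel a model along chosen witnesses for (W). The projection to the model preserves tree edges and therefore all closure edges, which gives (U).

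\subsection{Zones}

Because of (C3), the set $S(v)$ may depend on several branches. We now isolate this dependence in data that can be guessed. The highest node of a connected set $X$ of nodes is its \emph{top}, written $\Top X$. The other nodes of $X$ are \emph{inner}.

\begin{definition}[Zoning]
A \emph{zoning} gives, for each Euclidean $i$, a partition of the tree into connected sets called \emph{$i$-zones}. Every node labeled $i$ must be inner in its $i$-zone.

For nonroot $v$, define connected sets $J(v)\ni v^-$ and $N(v)\supseteq\{v,v^-\}$ by recursion on depth. Put $p_0=v^-$ and $p_{h+1}=\Top N(p_h)$. Stop at the first $p_l$ that is the root or has a label not absorbed by $\ell(v)$. Put
\[
J(v)=\{p_0\}\cup N(p_0)\cup\cdots\cup N(p_{l-1}).
\]
Let $N(v)$ be the $\ell(v)$-zone of $v$ if $\ell(v)$ is Euclidean, and $\{v\}\cup J(v)$ otherwise. The zoning is \emph{admissible} when the following conditions hold.
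\begin{enumerate}
\item[(Z1)] If $v$ is inner in a zone $Z$, then $J(v)\cup N(v)\subseteq Z$.
\item[(Z2)] If $\ell(v)$ is Euclidean, then $\Top N(v)$ is the root or has a label not absorbed by $\ell(v)$.
\end{enumerate}
\end{definition}

The top of $J(v)$ is $p_l$. Its inner nodes are exactly the inner nodes of the sets $N(p_h)$ with $h<l$. Define
\[
S'(v)=\begin{cases}
J(v)&\text{if $\ell(v)$ is not Euclidean},\\
N(v)&\text{if $\ell(v)$ is Euclidean and absorbs itself},\\
J(v)\cup\{u\in N(v):\ell(u)=\ell(v)\}&\text{otherwise.}
\end{cases}
\]

\begin{lemma}[Soundness of zonings]\label{lem:zonesound}
For every admissible zoning, $S(v)\subseteq S'(v)$ for all nonroot $v$.
\end{lemma}

\begin{proof}
If $u$ is inner in $N(v)$, then $J(u)\cup N(u)\subseteq N(v)$. For Euclidean $\ell(v)$ this is (Z1). Otherwise it follows by induction on depth, since $u=v$ or $u$ is inner in some $N(p_h)$ with $h<l$. In particular, $S'(v)\subseteq N(v)$.

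It suffices to verify (C1)--(C3) for $S'$. Condition (C1) is immediate. For (C2), let $u\in S'(v)$ have a label absorbed by $\ell(v)$. In the second case of the definition, (Z2) makes $u$ inner in $N(v)$, so $S'(u)\subseteq N(u)\subseteq S'(v)$. In the other two cases, $u\in J(v)\setminus\{p_l\}$. Then $u$ is inner in some $N(p_h)$ with $h<l$, and $S'(u)\subseteq N(p_h)\subseteq S'(v)$. For (C3), the zones $N(u)$ and $N(v)$ intersect and hence coincide, so $u\in S'(v)$.
\end{proof}

\begin{lemma}[Exact zoning]\label{lem:zoneexact}
Every labeled tree has an admissible zoning with $S'(v)=S(v)$ for all nonroot $v$.
\end{lemma}

\begin{proof}
For Euclidean $\ell(v)$, let $C(v)$ be the set of nodes in $S(v)$ labeled $\ell(v)$. A Euclidean relation is an equivalence on its range, so $C(v)$ is the equivalence class of $v$. Put $M(v)=\bigcup_{u\in C(v)}S(u)$ in this case, and $M(v)=\{v\}\cup S(v)$ otherwise. One or two applications of (C2) give
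\begin{equation}\label{eq:absorb}
u\in S(v)\text{ and $\ell(v)$ absorbs $\ell(u)$}\quad\Longrightarrow\quad M(u)\subseteq S(v).
\end{equation}

We claim that each $x\in S(v)$ is joined to $v$ by a tree walk all of whose edges $\{y^-,y\}$ satisfy $M(y)\subseteq M(v)$. The proof is by induction on the derivation of $x\in S(v)$.

Base case. For (C1), take the edge $\{v^-,v\}$.

Induction step. For (C2), concatenate the walks from $x$ to $u$ and from $u$ to $v$, and use~\eqref{eq:absorb}. For (C3), join $u$ to $v$ through a common source and use $M(u)=M(v)$.

By concatenation, the claim extends to all $x\in M(v)$. The walks stay in $M(v)$ because $y,y^-\in M(y)$, so $M(v)$ is connected. Every tree edge inside $M(v)$ separates one of its endpoints from $v$ and hence occurs on one of these walks. Therefore
\begin{equation}\label{eq:nested}
u\text{ is inner in }M(v)\quad\Longrightarrow\quad M(u)\subseteq M(v).
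\end{equation}
For Euclidean $i$, the sets $M(v)$ with $\ell(v)=i$ are pairwise equal or disjoint by (C3). Take them as the $i$-zones, together with singletons for the remaining nodes.

We show by induction on depth that $J(v)\subseteq S(v)$ and $N(v)=M(v)$. The inclusion follows from (C1) and~\eqref{eq:absorb}, applied successively to $p_0,\ldots,p_{l-1}$. The equality holds by definition when $\ell(v)$ is Euclidean. Otherwise only (C1) and (C2) add elements to $S(v)$. Any $u\in J(v)$ with an absorbed label is inner in some $M(p_h)$ with $h<l$, so $S(u)\subseteq J(v)$ by~\eqref{eq:nested}. Thus $S(v)=J(v)$, and the equality follows.

Now (Z1) follows from~\eqref{eq:nested}. For (Z2), the top of $M(v)$ lies in $S(u)$ for some $u\in C(v)$. If its label were absorbed, its parent would lie there as well, which is impossible. Finally, for Euclidean $\ell(v)$, the nodes of $M(v)$ labeled $\ell(v)$ belong to $C(v)\subseteq S(v)$. If $\ell(v)$ also absorbs itself, \eqref{eq:absorb} gives $M(v)\subseteq S(v)$. Hence $S'(v)\subseteq S(v)$ in every case, and Lemma~\ref{lem:zonesound} gives equality.
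\end{proof}

\subsection{Pushdown verification}

A pushdown safety game is played on the configurations of a pushdown system, and the first player must avoid designated control states forever. Its winner is computable in time exponential in the size of the system~\cite{walukiewicz}.

\begin{theorem}[Submodules without inclusions]\label{thm:noI}
Satisfiability of pairs for submodules without $\mathrm I$ is decidable in doubly exponential time.
\end{theorem}

\begin{proof}
By the two lemmas, we may replace $S$ by $S'$ in (U) and ask for a tableau together with an admissible zoning. Represent the zoning by recording at each node $x$ the set $z(x)$ of Euclidean $i$ for which $x$ is inner in its $i$-zone. The \emph{summary} of a connected set $X$ is the pair
\[
\Bigl(\ \bigcup_{x\in X}\tau(x),\ \bigcap_{x\text{ inner in }X}z(x)\Bigr),
\]
where an empty intersection contains all Euclidean indices. The set $X$ lies within one $i$-zone exactly when $i$ belongs to the second component.

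Decorate each node with its label, its type, its set $z(x)$, and a triple $(\beta,\zeta,\gamma)$ for each Euclidean $i$. The triple is a guess for the summary $(\beta,\zeta)$ of the $i$-zone and for the union $\gamma$ of the types of its nodes labeled $i$. We impose the following local conditions:
\begin{itemize}
\item $\tau(x)\subseteq\beta$;
\item if $\ell(x)=i$, then $i\in z(x)$ and $\tau(x)\subseteq\gamma$;
\item if $i\in z(x)$, then $x$ is not the root, $\zeta\subseteq z(x)$, and the parent has the same triple for $i$.
\end{itemize}
The correct triples satisfy these conditions. Any other triples satisfying them overestimate the unions and underestimate the intersection, which can only make the tests below stricter.

A deterministic pushdown automaton checks one branch. At a node $x$, its stack has a cell for each of
\[
x,\quad \Top N(x),\quad \Top N(\Top N(x)),\quad\ldots,
\]
ending with the root. The cell of $p$ stores its decoration and, for nonroot $p$, the estimated summary of $N(p)$. On reading a child $v$, the automaton acts as follows.
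\begin{enumerate}
\item It checks the local conditions. It pops the cells of $p_0,\ldots,p_{l-1}$ and combines their summaries and the type of $p_0$ into a summary of $J(v)$.
\item It obtains the summary of $N(v)$ from the guessed triple if $\ell(v)$ is Euclidean, and from $J(v)$ and $v$ otherwise. These data and $\gamma$ suffice to check (Z1) and (U) at $v$.
\item If $i=\ell(v)$ is Euclidean, it continues to pop while the exposed node $p$ has $i\in z(p)$. Condition (Z1) has been checked at $v$ and its ancestors, so all exposed nodes lie in $N(v)$. The popping therefore stops at $\Top N(v)$, where (Z2) is checked.
\item It pushes the cell of $v$.
\end{enumerate}

In the game, the first player chooses a locally consistent root decoration whose type contains $F$. She then repeatedly offers at most $|\Phi|+m$ decorated children satisfying (W). The second player chooses one, and the automaton reads it. The first player can avoid every failed check exactly when the required decorated tree exists. A decoration has polynomially many bits, so the game has exponential size.
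\end{proof}

\section{Residual languages}\label{sec:residuals}

With inclusions, an edge can have several indices, and a single stack no longer describes the closure. This section obtains finite models from an order on residual languages.

A quasi-order is a \emph{well-quasi-order}, or \emph{wqo}, when every infinite sequence has terms $x_a\le x_b$ with $a<b$. Finite products and monotone images of wqos are wqos, and a wqo has no infinite antichain.

\subsection{Finite model criterion}

For a language $L$, put $u^{-1}L=\{v:uv\in L\}$. For a forward module $\Amod$, let $\mathcal U_\Amod$ be the family of all unions, possibly empty or infinite, of languages $u^{-1}L_i$. This family is finite exactly when every $L_i$ is regular.

\begin{theorem}[Residual criterion]\label{thm:criterion}
Let $\Amod$ be forward. If $\mathcal U_\Amod$ is a wqo under inclusion or under reverse inclusion, then every satisfiable pair has a finite model over $\Frames(\Amod)$.
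\end{theorem}

\begin{proof}
Consider only models over $\Frames(\Amod)$ in which $\Theta$ is true everywhere. A \emph{profile} is a pair $(\tau,h)$ of a type and a map $h:\Phi\to\mathcal U_\Amod$. A world \emph{realizes} it when the world has type $\tau$ and satisfies $\Box_vB$ for all $B\in\Phi$ and $v\in h(B)$. Order profiles by equality of types and pointwise inclusion of maps.

The pointwise union of a nonempty chain of realized profiles is a profile. It is realized by first-order compactness, since the frame conditions are first-order. By Zorn's lemma, each realized profile lies below a maximal one. Let $W$ be the set of maximal realized profiles. It is an antichain for the profile order and for its reverse. One of these orders is a wqo, so $W$ is finite.

Put $(\tau,h)\,E_j\,(\tau',h')$ when $j^{-1}h(B)\subseteq h'(B)$ for all $B\in\Phi$, and define $R_i$ on $W$ as in Lemma~\ref{lem:closure}.

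Suppose that $w$ realizes $(\tau,h)\in W$ and has a $j$-successor of type $\tau'$. This successor realizes $(\tau',B\mapsto j^{-1}h(B))$, which is a profile because $\mathcal U_\Amod$ is closed under residuals. A maximal realized profile above it is an $E_j$-successor of $(\tau,h)$ of type $\tau'$. This proves the selected seriality conditions and the implication from right to left in~\eqref{eq:truth}.

For the other implication, let $\Box_iB\in\tau$. By Lemma~\ref{lem:closure}, the world $w$ satisfies $\Box_vB$ for all $v\in L_i$. Maximality gives $L_i\subseteq h(B)$. Any $E$-path from $(\tau,h)$ with label in $L_i$ therefore ends at a profile $(\tau',h')$ with $\eps\in h'(B)$. That profile is realized, so $B\in\tau'$.

Thus~\eqref{eq:truth} holds. Since the pair is satisfiable, some member of $W$ has $F$ in its type.
\end{proof}

\subsection{One-sided modules}

A forward module is a \emph{left module} when all its $4$ schemes have the form $4(i,j,i)$. It is a \emph{right module} when they all have the form $4(i,i,j)$. No acyclicity is assumed. Write $u\sqsubseteq v$ when $u$ is obtained from $v$ by deleting letters. The next lemma is well known.

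\begin{lemma}[Closed sets of words]\label{lem:down}
The $\sqsubseteq$-downward closed subsets of $I^*$ form a wqo under inclusion. The upward closed subsets form a wqo under reverse inclusion.
\end{lemma}

\begin{proof}
Every downward closed set is a finite union of finite products of atoms $\{i,\eps\}$ and $I_0^*$, where $I_0\subseteq I$~\cite{abdulla}. Inserting atoms into a product, or products into a union, can only enlarge the set. Higman's lemma states that finite sequences over a wqo form a wqo under embedding~\cite{higman}. Apply it first to products and then to unions. The second assertion follows by complementation.
\end{proof}

\begin{lemma}[Prefix factorization]\label{lem:factor}
In a left module, let $uv\in L_i$ with $v\ne\eps$. There is a word $r$ such that $r\Rightarrow^*u$ and $r'v\in L_i$ for every $r'\sqsubseteq r$.
\end{lemma}

\begin{proof}
The proof is by induction on the length of a derivation of $uv$ from $i$.

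Base case. Here $u=\eps$ and $v=i$. Take $r=\eps$.

Induction step. The first production is not $i\to\eps$, because $v\neq\eps$. If it is $i\to j$, apply the induction hypothesis to $j$. Otherwise it is $i\to ji$, and $uv=w_1w_2$ with shorter derivations $j\Rightarrow^*w_1$ and $i\Rightarrow^*w_2$.
\begin{enumerate}
\item[(i)] Case $u=w_1u_1$ and $w_2=u_1v$. Let $r_1$ be given by the induction hypothesis for $u_1v\in L_i$, and take $r=jr_1$. A subword of $r$ is $r'$ or $jr'$ with $r'\sqsubseteq r_1$. We have $r'v\in L_i$, and the production $i\to ji$ gives $jr'v\in L_i$.
\item[(ii)] Case $w_1=uv_1$ and $v=v_1w_2$ with $v_1\ne\eps$. Let $r$ be given by the induction hypothesis for $uv_1\in L_j$. For $r'\sqsubseteq r$, we have $i\Rightarrow ji\Rightarrow^*r'v_1w_2=r'v$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Order on residuals]\label{lem:wqo}
The family $\mathcal U_\Amod$ is a wqo under reverse inclusion for a left module, and under inclusion for a right module.
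\end{lemma}

\begin{proof}
For a left module and an upward closed set $X$, put
\[
f_i(X)=\{v\ne\eps:\text{some $r\in X$ has $r'v\in L_i$ for all $r'\sqsubseteq r$}\}.
\]
Let $X_u$ be the upward closure of $\{r:r\Rightarrow^*u\}$. Lemma~\ref{lem:factor} gives $u^{-1}L_i\setminus\{\eps\}\subseteq f_i(X_u)$. The converse holds because each $r\in X_u$ has a subword deriving $u$. The maps $f_i$ commute with unions. Hence every member of $\mathcal U_\Amod$ has the form $Y\cup f_1(X_1)\cup\cdots\cup f_m(X_m)$, with $Y\subseteq\{\eps\}$ and all $X_i$ upward closed. This expression is monotone in its arguments, so Lemma~\ref{lem:down} applies.

For a right module, put $f(X)=\{v:r\Rightarrow^*v\text{ for some }r\in X\}$. For $u\ne\eps$, the mirror image of Lemma~\ref{lem:factor} gives
\[
u^{-1}L_i=f(\{r:ur'\in L_i\text{ for all }r'\sqsubseteq r\}).
\]
The argument of $f$ is downward closed, and $f$ commutes with unions. Hence every member of $\mathcal U_\Amod$ has the form $f(X)\cup\bigcup_{i\in I_0}L_i$, with $X$ downward closed and $I_0\subseteq I$. Lemma~\ref{lem:down} applies again.
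\end{proof}

\begin{corollary}[One-sided decidability]\label{cor:onesided}
For left modules and for right modules, every satisfiable pair has a finite model. Satisfiability is decidable with the module as part of the input.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:criterion} and Lemma~\ref{lem:wqo}. For the second, search in parallel for a finite model and for a first-order refutation of the standard translation of the pair together with the frame conditions.
\end{proof}

Every submodule without $5$ is a left module. This proves Theorem~\ref{thm:main}(2).

\section{Subword tests}\label{sec:subword}

We next show that the schemes $\mathrm I$ and $4_s$ can compare adjacent segments of a path in the subword order. A sequence of such comparisons verifies a lossy computation.

\subsection{Lossy rewriting}

An instance of \emph{lossy rewriting} consists of a finite alphabet $\Gamma$, a finite transducer defining a relation $T\subseteq\Gamma^*\times\Gamma^*$, and words $u,v\in\Gamma^*$. It is positive when there are $n\ge1$ and pairs $(x_1,y_1),\ldots,(x_n,y_n)\in T$ with
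\begin{equation}\label{eq:lossy}
y_j\sqsubseteq x_{j+1}\quad(0\le j\le n),\qquad\text{where $y_0=u$ and $x_{n+1}=v$.}
\end{equation}
Read from $v$ to $u$, this is a nonempty sequence of $T^{-1}$ steps between which letters may be lost. The problem is $\mathbf F_{\omega^\omega}$-hard, and for each $k\ge1$ it is $\mathbf F_{\omega^k}$-hard over some fixed alphabet~\cite{chambart,karandikar}. Excluding the empty sequence affects only instances with $u=v$.

Add a letter $\#$ and replace each word $\gamma_1\cdots\gamma_l$ in the instance by $\#\gamma_1\#\cdots\gamma_l\#$. This preserves and reflects $\sqsubseteq$, and the transducer is easily adapted. We may therefore assume that all words in~\eqref{eq:lossy} are nonempty and \emph{stutter-free}, meaning that adjacent letters differ.

\subsection{Test module}

\begin{definition}[Module for subword tests]
Let $c$ range over $\ZZ_3$, let $\gamma$ range over $\Gamma$, and let $\delta,\delta'$ range over $\Gamma\cup\{*\}$. The module $\mathcal H_\Gamma$ has \emph{track indices} $\inn^c_\gamma$ and $\out^c_\gamma$ of \emph{color} $c$, \emph{test indices} $q^c_\delta$, and an index $g$. With $e$ ranging over the set $E$ of track indices, its productions are
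\[
\begin{array}{lll}
q^c_\gamma\to\inn^{c+1}_\gamma,\qquad& q^c_*\to\out^{c+1}_\gamma,\qquad& g\to e,\\[2pt]
q^c_\gamma\to\out^c_\gamma\,q^c_\gamma,\qquad& q^c_\delta\to\inn^c_\gamma\,q^c_\delta,& g\to e\,g,\\[2pt]
q^c_\delta\to q^c_{\delta'}\,q^c_\delta .
\end{array}
\]
\end{definition}

Number the track indices first. Then each unit production is a scheme $\mathrm I(i,j)$ with $i>j$, and each binary production is a $4_s$ scheme. Thus $\mathcal H_\Gamma$ is a submodule. Note that $L_g\cap E^*=E^+$.

Put $L^c=E^*\cap\bigcup_\delta L_{q^c_\delta}$. Its words contain only the colors $c$ and $c+1$. A \emph{block} is a nonempty word of track indices of one color. Its \emph{input} is the word formed by the subscripts of its $\inn$ letters, and its \emph{output} is formed likewise from its $\out$ letters.

\begin{lemma}[Subword test]\label{lem:test}
Let $X$ be a block of color $c$ with stutter-free output, and let $Y$ be a block of color $c+1$. Then $XY\in L^c$ if and only if the reversed output of $X$ is a subword of the input of $Y$.
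\end{lemma}

\begin{proof}
Write $Y=e_1\cdots e_l$. Let $t_h$ be the unique test index with a production $t_h\to e_h$. Let $A_h$ be the set of track indices $e$ with a production $t_h\to e\,t_h$. We first show that
\begin{equation}\label{eq:stars}
XY\in L^c\quad\Longleftrightarrow\quad X\in A_l^*\cdots A_1^*.
\end{equation}

For $Z\in A_h^*$, the index $t_h$ derives $Ze_h$, and for $h>1$ it also derives $Zt_{h-1}e_h$. Starting from $t_l$, this gives the implication from right to left.

Conversely, take a derivation tree for $XY$. Each letter $e$ of $X$ is introduced at a node that uses a production $q\to e\,q$. Binary productions preserve the rightmost symbol. Hence the yield of that node runs from $e$ to some $e_h$ with $q=t_h$, and $e\in A_h$. Any two such yields overlap and are therefore nested. Consequently $h$ does not increase as $e$ moves to the right in $X$. This proves~\eqref{eq:stars}.

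Each $A_h$ contains all letters $\inn^c_\gamma$. It contains $\out^c_\gamma$ exactly when $e_h=\inn^{c+1}_\gamma$. If $Y$ has input $\gamma_1\cdots\gamma_s$, the right side of~\eqref{eq:stars} therefore says that the reversed output of $X$ belongs to $\gamma_1^*\cdots\gamma_s^*$. For a stutter-free word, this is the subword condition.
\end{proof}

\subsection{Program encoding}

A sequence of $n\geq1$ pairs $(x_j,y_j)\in T$ is \emph{encoded} by any word
\begin{equation}\label{eq:code}
X_0\,X_1\,?_0\,X_2\,?_1\cdots X_{n+1}\,?_n
\end{equation}
of the following kind. The symbols $?_c$ for $c\in\ZZ_3$ are new, and $X_j$ is a block of color $j$. Colors and the subscripts of $?$ are read modulo $3$. Put $x_0=y_{n+1}=\eps$, $y_0=u$, and $x_{n+1}=v$. The block $X_j$ has input $x_j$ and output $y_j$ when $j$ is even, and has their reversals when $j$ is odd. By Lemma~\ref{lem:test}, condition~\eqref{eq:lossy} is equivalent to
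\begin{equation}\label{eq:tests}
X_jX_{j+1}\in L^j\qquad(0\le j\le n).
\end{equation}

Normalize the transducer so that each transition reads or writes one letter. It is then a finite automaton over $\inn$ and $\out$ letters. Use it for even blocks and its reversal for odd blocks, and count blocks modulo $6$. In polynomial time we obtain an automaton that accepts only encodings and accepts at least one encoding of each sequence. Let $s_0$ be its initial state and $s_f$ its only final state.

Use the states as atoms, together with atoms $b_c$ and $o_c$ for $c\in\ZZ_3$. The program $P$ contains $s_0$ and $b_0$. It also contains both $C$ and $\Box_gC$ for each of the following clauses $C$:
\[
\begin{array}{ll}
\Diamond_e\,b_{c+1}\ \text{ and }\ \Box_e\,b_{c+1}&\text{for each track index $e$ of color $c$},\\
b_c\to\Box_{q}\,o_c&\text{for each test index $q=q^c_\delta$},\\
s\to\Box_e\,s'&\text{for each transition from $s$ to $s'$ on $e$},\\
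s\land o_c\to s'&\text{for each transition from $s$ to $s'$ on $?_c$}.
\end{array}
\]
The query is $G=\Diamond_gs_f$. The program uses no negation or disjunction, and every clause body is a conjunction of atoms.

\begin{theorem}[Reduction from lossy rewriting]\label{thm:lossy}
The instance is positive if and only if $H_{\mathcal H_\Gamma}\vdash\bigwedge P\to G$.
\end{theorem}

\begin{proof}
Suppose that an accepted word~\eqref{eq:code} satisfies~\eqref{eq:tests}. Let $P$ hold at a world $w$ of a model over $\Frames(\mathcal H_\Gamma)$. The clauses hold at every world reached from $w$ by track edges, since $E^+\subseteq L_g$. The diamond clauses give a path from $w$ labeled $X_0\cdots X_{n+1}$. The atom $b_j$ holds at the start of $X_j$. By~\eqref{eq:tests} and Lemma~\ref{lem:closure}, the atom $o_j$ holds at the end of $X_{j+1}$. The transition clauses now follow the accepting run along the path. Thus $s_f$ holds at its last world, which is an $R_g$-successor of $w$.

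For the converse, take the frame with worlds $E^*$ and relations $R_i=\{(w,wZ):Z\in L_i\cap E^*\}$. It belongs to $\Frames(\mathcal H_\Gamma)$ by Lemma~\ref{lem:closure}. Define a valuation as follows.
\begin{itemize}
\item The atom $b_c$ holds at $w$ when $w$ ends with color $c-1$, or when $w=\eps$ and $c=0$.
\item The atom $o_c$ holds at the words $wZ$ such that $b_c$ holds at $w$ and $Z\in L^c$.
\item The atom $s$ holds at $w$ when the automaton has a run from $s_0$ to $s$ whose track letters spell $w$ and which reads $?_c$ only at prefixes satisfying $o_c$.
\end{itemize}
All clauses hold everywhere, so $P$ holds at $\eps$. If the implication is a theorem, then $s_f$ holds somewhere. Hence there is an accepted word~\eqref{eq:code} such that $o_j$ holds at $X_0\cdots X_{j+1}$ for each $j\le n$.

Write this prefix as $wZ$, where $b_j$ holds at $w$ and $Z\in L^j$. The word $Z$ uses only the colors $j$ and $j+1$, while $w$ is empty or ends with the third color. Thus $Z$ is the longest suffix in those two colors, namely $X_jX_{j+1}$. This proves~\eqref{eq:tests}.
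\end{proof}

The reduction takes polynomial time, and the module depends only on the alphabet. This proves Theorem~\ref{thm:main}(3).

\begin{corollary}[Height of computations]
There is a fixed decidable submodule for which no primitive recursive function of the size of a propositional pair $(P,G)$ bounds the least height of a successful \MMLP{} computation, when one exists.
\end{corollary}

\begin{proof}
Take an $\mathbf F_\omega$-hard module $\mathcal H_\Gamma$. It is decidable by Corollary~\ref{cor:onesided}. Up to fresh names and the choice of certificate, a propositional nested sequent admits polynomially many rule applications. Exhaustive search to a given height is therefore primitive recursive. A primitive recursive height bound would give a primitive recursive decision procedure.
\end{proof}

\section{Equality tests}\label{sec:equality}

The preceding test compares two segments in one direction only. A Euclidean relation that includes two consecutive edges also includes the converse of the second. This permits the opposite comparison, and the two comparisons together express equality of lengths.

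\subsection{Reflection module}

\begin{definition}[Module for equality tests]
Let $c\in\ZZ_3$, $n\in\ZZ_5$, and $\sigma\in\{+,-\}$. The module $\mathcal E$ has the $64$ indices $f^c$, $e^c_n$, $a^c_n$, $q^{c,\sigma}_n$, and $g$, with the five groups numbered in this order. Put
\[
\lambda^{c,+}_n=a^{c+1}_{n-1},\qquad \lambda^{c,-}_n=a^c_{-n}.
\]
The module contains $5(i,i,i)$ for each $i=a^c_n$, together with the schemes whose productions are
\[
\begin{array}{llll}
e^c_4\to f^c,\qquad& a^c_n\to e^c_n,\qquad& a^c_n\to e^c_{n-1},\qquad& a^{c+1}_0\to f^c,\\[3pt]
q^{c,\sigma}_n\to\lambda^{c,\sigma}_n,\qquad&
q^{c,\sigma}_n\to q^{c,\sigma}_{n-1}\,q^{c,\sigma}_n,\qquad&
q^{c,\sigma}_n\to\lambda^{c,-\sigma}_n\,q^{c,\sigma}_n,\\[3pt]
g\to e^c_n,& g\to e^c_n\,g.
\end{array}
\]
\end{definition}

Thus $\mathcal E\subseteq\Kmod_{64}$. Throughout this section, colors are read modulo $3$ and subscripts of indices modulo $5$.

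A \emph{colored path} in a frame is a sequence of worlds $w_0,w_1,\ldots$ together with a finite or infinite sequence of \emph{junctions} $0=z_0<z_1<\cdots$, all divisible by $5$. If $z_j$ is the last junction, put $z_{j+1}=\infty$. For $z_j\le p<z_{j+1}$, we require $(w_p,w_{p+1})\in R_{e^j_p}$. When $p+1=z_{j+1}$, this pair must also belong to $R_{f^j}$.

\begin{lemma}[Forced reflection]\label{lem:forced}
Take a colored path in a frame of $\Frames(\mathcal E)$, a junction $z=z_{j+1}$, and $k\ge1$ with $z_j<z-k$ and $z+k<z_{j+2}$. For both signs $\sigma$,
\[
(w_{z-\sigma k},\,w_{z+\sigma k})\in R_{q^{j,\sigma}_k}.
\]
\end{lemma}

\begin{proof}
Let $p>0$ and $z_h\le p<z_{h+1}$. The inclusions place $(w_{p-1},w_p)$ and $(w_p,w_{p+1})$ in $R_{a^h_p}$. Euclideanness adds $(w_p,w_p)$ and then $(w_{p+1},w_p)$. Consequently, for either sign, the relation with index $\lambda^{j,\sigma}_k$ joins $w_{z+\sigma(k-1)}$ and $w_{z+\sigma k}$ in both directions.

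Fix $\sigma$, write $q_k$ for $q^{j,\sigma}_k$, and argue by induction on $k$. The unit production gives a $q_k$ edge from $w_{z+\sigma(k-1)}$ to $w_{z+\sigma k}$. There is also such an edge from $w_{z-\sigma(k-1)}$. This is trivial for $k=1$, and for $k>1$ it follows from the induction hypothesis and $q_k\to q_{k-1}q_k$. The production $q_k\to\lambda^{j,-\sigma}_kq_k$ then gives the edge from $w_{z-\sigma k}$.
\end{proof}

The module forces many other edges. The next lemma provides a frame in which their effect is controlled.

\begin{lemma}[Standard frame]\label{lem:standard}
For every infinite sequence of junctions, there is a frame in $\Frames(\mathcal E)$ with set of worlds $\ZZ$ in which $0,1,2,\ldots$ is a colored path with those junctions, and which has the following property. Let $z=z_{j+1}$, and let $s=z-\sigma k\in[z_j,z_{j+2}]$. If $s$ and $t$ are divisible by $5$ and $(s,t)\in R_{q^{j,\sigma}_0}$, then $t\in[z_j,z_{j+2}]$ and $t=z+\sigma k'$ for some $k'\ge k$.
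\end{lemma}

\begin{proof}
Extend the sequence by $z_j=5j$ for $j<0$. Let the relations for $e^c_n$ and $f^c$ consist exactly of the pairs $(p,p+1)$ prescribed for a colored path, now for all $p\in\ZZ$. Let $R_g=\ZZ^2$. Let $R_{a^c_n}$ be the union of the rectangles
\[
[p-1,p+2]\times\{p,p+1\},\qquad j\equiv c\ (\mathrm{mod}\ 3),\quad p\equiv n\ (\mathrm{mod}\ 5),\quad z_j-1\le p\le z_{j+1}.
\]
Their first factors are pairwise disjoint and contain the corresponding second factors. Hence $R_{a^c_n}$ is Euclidean. It includes the required $e$ and $f$ edges.

Fix $c$ and $\sigma$. The windows $V_j=[z_j-2,z_{j+2}+2]$ with $j\equiv c$ are pairwise disjoint, and each rectangle of color $c$ or $c+1$ lies in some $V_j^2$. We can therefore define and check the relations for $q^{c,\sigma}_n$ in each window separately. In $V_j$, give the world $z_{j+1}+\sigma x$ the coordinate $x$. The rectangles of $\lambda^{c,\sigma}_n$ and $\lambda^{c,-\sigma}_n$ then have the respective forms
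\[
A_k=[k-2,k+1]\times\{k-1,k\},\qquad A'_k=[-k-1,-k+2]\times\{-k,-k+1\},
\]
with $k\ge0$ and $k\equiv n\pmod 5$. Let the relation for $q^{c,\sigma}_n$ in this window be the intersection of $V_j^2$ with the union of the rectangles
\[
Q_k=[-k-2,k+2]\times\{k-1,k\},\qquad k\ge0,\quad k\equiv n\ (\mathrm{mod}\ 5).
\]

The unit production holds because $A_k\subseteq Q_k$. For the binary productions, let $(y,y')\in Q_k$.
\begin{enumerate}
\item[(i)] Case $(x,y)\in Q_h$ with $h\equiv k-1\pmod5$. Then $h-1\le y\le k+2$, so $h\le k+3$ and hence $h\le k-1$. Thus $|x|\le k+2$.
\item[(ii)] Case $(x,y)\in A'_h$ with $h\equiv k\pmod5$. Then $-k-2\le y\le-h+1$, so $h\le k+3$ and hence $h\le k$. Again $|x|\le k+2$.
\end{enumerate}
In both cases $(x,y')\in Q_k$. The frame therefore belongs to $\Frames(\mathcal E)$.

For the final property, $s$ and $t$ lie in the same window $V_j$. Since $t$ is divisible by $5$, it lies in $[z_j,z_{j+2}]$. Their coordinates form a pair in some $Q_{k'}$ with $5\mid k'$. Divisibility forces the coordinate of $t$ to be $k'$ and turns $k\le k'+2$ into $k\le k'$.
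\end{proof}

\subsection{Counter encoding}

We use deterministic two-counter machines that exchange their counters at every step. A step has the form
\[
(s,\alpha,\beta)\longmapsto(s',\beta,\alpha+d),\qquad d\in\{-1,0,1\},\quad \alpha+d\ge0 .
\]
The instruction $(s',d)$, or its absence, depends only on $s$ and on whether $\alpha=0$. An ordinary two-counter machine is simulated by inserting steps with $d=0$. Halting from $(s_0,0,0)$ is therefore $\Sigma^0_1$-complete~\cite{minsky}.

A step is represented by a \emph{row} $B(\alpha,\beta,d)$. It consists of one junction letter followed by $\alpha+\beta+2$ interior letters, which carry four marks:
\[
\begin{array}{ll}
\fst_1\text{ on the first $\alpha$ letters},\qquad&\lst_1\text{ on the last $\beta$ letters},\\
\fst_2\text{ on the first $\alpha+\beta$ letters},\qquad&\lst_2\text{ on the last $\alpha+\beta+d$ letters}.
\end{array}
\]
Junction letters are unmarked. Each mark is absent from at least one interior letter.

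A \emph{candidate} is an infinite word $B(\alpha_0,\beta_0,d_0)B(\alpha_1,\beta_1,d_1)\cdots$ with $\alpha_0=\beta_0=0$, in which the letters of row $j$ have color $j$. We require states $s_0,s_1,\ldots$ such that $(s_{j+1},d_j)$ is the instruction for $s_j$ and $\alpha_j$. A candidate is \emph{matched} when, for $t=1,2$ and all $j$, the number of marks $\lst_t$ in row $j$ equals the number of marks $\fst_t$ in row $j+1$. These equations say that $\alpha_{j+1}=\beta_j$ and $\beta_{j+1}=\alpha_j+d_j$. Thus a matched candidate exists exactly when the machine runs forever.

A finite automaton can check the form of a row and whether $\alpha=0$. Indeed, exactly two interior letters lack $\fst_2$, exactly two lack both $\fst_1$ and $\lst_1$, and exactly $2-d$ lack $\lst_2$. We can therefore construct a finite directed graph, with vertices labeled by letters and an initial vertex $v_0$, that has the following properties. Every candidate is spelled by a path from $v_0$. Every infinite path from $v_0$ spells either a candidate or a word with a final infinite row, all of whose prefixes are prefixes of correctly formed sequences of rows. In the latter case row $0$ is finite, and all interior letters of the infinite row carry $\fst_2$.

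Use the vertices and the four marks as atoms, together with atoms $x_c$ meaning ``interior letter of color $c$''. Let $\chi(v)$ be the conjunction of literals that fixes the marks and the $x_c$ according to the letter of $v$. Let $\Theta$ be the conjunction of all formulas
\begin{align}
v&\to\chi(v)\land\bigvee_{v'}\Diamond_{e^c_0}\Diamond_{e^c_1}\Diamond_{e^c_2}\Diamond_{e^c_3}\Diamond_{h(v')}\,v',\label{eq:step}\\
x_c\land\neg\lst_t&\to\Box_{q^{c,+}_0}\neg\fst_t,\label{eq:plus}\\
x_{c+1}\land\neg\fst_t&\to\Box_{q^{c,-}_0}\neg\lst_t.\label{eq:minus}
\end{align}
In~\eqref{eq:step}, $c$ is the color of $v$ and $v'$ ranges over its successors. The index $h(v')$ is $f^c$ if $v'$ carries a junction letter, and $e^c_4$ otherwise. Put $F=v_0\land\Theta\land\Box_g\Theta$.

\begin{theorem}[Undecidable submodule]\label{thm:undecidable}
The formula $F$ is satisfiable over $\Frames(\mathcal E)$ if and only if the machine runs forever. Consequently, propositional theoremhood in $H_{\mathcal E}$ is $\Sigma^0_1$-complete.
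\end{theorem}

\begin{proof}
Suppose that $F$ holds at $w_0$. The productions for $g$ make $\Theta$ true at all worlds reached from $w_0$ by $e$ edges. Formula~\eqref{eq:step} yields an infinite graph path $v_0,v_1,\ldots$ and a colored path such that $v_l$ holds at $w_{5l}$. Its junctions are the positions of the junction letters.

Assume that row $j$ is finite, and let $z=z_{j+1}$. Fix $t$. Let $a$ be the number of marks $\lst_t$ in row $j$, and let $b\le\infty$ be the number of marks $\fst_t$ in row $j+1$. Suppose that $a\ne b$, and put $l=\min(a,b)+1$. Both rows have at least $l$ interior letters. Hence $x_j$ holds at $w_{z-5l}$, the atom $x_{j+1}$ holds at $w_{z+5l}$, and Lemma~\ref{lem:forced} applies with $k=5l$.
\begin{enumerate}
\item[(i)] Case $a<b$. Then $\lst_t$ fails at $w_{z-5l}$ and $\fst_t$ holds at $w_{z+5l}$, contrary to~\eqref{eq:plus}.
\item[(ii)] Case $b<a$. Then $\fst_t$ fails at $w_{z+5l}$ and $\lst_t$ holds at $w_{z-5l}$, contrary to~\eqref{eq:minus}.
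\end{enumerate}
Thus $a=b$. For $t=2$, this also shows that row $j+1$ is finite. By induction all rows are finite, and the path spells a matched candidate.

Conversely, take a graph path $v_0,v_1,\ldots$ that spells a matched candidate, and take the standard frame for its junctions. At the world $5l$ with $l\ge0$, make true exactly $v_l$ and the atoms prescribed by $\chi(v_l)$. Make all atoms false elsewhere. Then~\eqref{eq:step} holds everywhere.

A world satisfying the antecedent of~\eqref{eq:plus} has the form $z_{j+1}-5l$ in a row $j$ of color $c$, where $l$ exceeds the number of marks $\lst_t$ in that row. By Lemma~\ref{lem:standard}, any $q^{c,+}_0$-successor that carries a mark has the form $z_{j+1}+5l'$ in row $j+1$, with $l'\ge l$. Since the candidate is matched, that successor lacks $\fst_t$. The argument for~\eqref{eq:minus} is the same with the rows exchanged and $\sigma=-$. Hence $F$ holds at $0$.

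It follows that $\neg F$ is a theorem exactly when the machine halts. Theoremhood is recursively enumerable, so it is $\Sigma^0_1$-complete.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Two-sided modules}

Euclideanness was used only to traverse edges backward. The mirror images of the $4_s$ schemes can take its place.

\begin{corollary}[Two-sided undecidability]\label{cor:twosided}
Some fixed module consisting of schemes $\mathrm I(i,j)$, $4(i,j,i)$, and $4(i,i,j)$ has $\Sigma^0_1$-complete propositional theoremhood.
\end{corollary}

\begin{proof}
Remove the indices $a^c_n$ and their schemes from $\mathcal E$, and use $e^c_n$ in their place in the definition of $\lambda^{c,\sigma}_n$. Reverse the right sides of the binary productions for $q^{c,-}_n$. Replace~\eqref{eq:minus} by
\[
\lst_t\to\Box_{q^{c,-}_0}(x_{c+1}\to\fst_t),
\]
which is the same constraint stated for the converse relation.

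For $\sigma=+$, the proof of Lemma~\ref{lem:forced} traverses only forward edges and is unchanged. For $\sigma=-$, it traverses only backward edges. Its mirror image therefore gives $(w_{z-k},w_{z+k})\in R_{q^{j,-}_k}$ in the new module.

In the standard frame, both $R_{e^c_n}$ and its converse are contained in $R_{a^c_n}$. Replacing each $R_{q^{c,-}_n}$ by its converse thus gives a frame for the new module. Both directions of the proof of Theorem~\ref{thm:undecidable} now apply.
\end{proof}

\section{Conclusion}

The low complexity of propositional $\KSys$ is not inherited by selections from its axioms. Selections that avoid inclusion or strong positive introspection remain elementary. Those two families together can perform subword tests, which makes theoremhood hyper-Ackermann-hard, while the order on residual languages keeps it decidable. Euclideanness supplies the opposite test and leads to an undecidable submodule. Thus a terminating propositional answer procedure exists for all submodules that omit one of these three families, and cannot exist for all submodules.

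The exact complexity of the decidable classes is left open. In particular, we do not know whether theoremhood for left modules belongs to $\mathbf F_{\omega^\omega}$, or whether the doubly exponential bound without inclusions is optimal.

\end{document}
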